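# The Price of Being Bayesian in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Yang (2024) showed that a single belief can serve every confidence level in adversarial online conformal prediction with $O(\sqrt T)$ regret. Their belief is a posterior mean, but its prior changes in every round. We ask what can be achieved with one fixed prior and Bayes' rule, when users choose both the confidence level and the score function. The optimal regret exponent turns out to be $\gamma=(\sqrt5-1)/2\approx0.618$.

- There is an explicit prior whose posterior predictive quantiles have regret $O(T^\gamma\log T)$, simultaneously for all horizons, data sequences, levels and scores.
- No prior achieves $O(T^\beta)$ with $\beta<\gamma$.

Exact Bayesian inference can therefore withstand an adversary, at an unavoidable polynomial cost. The same prior attains the same rate in every bounded, convex, Lipschitz decision problem whose prior expected loss is strongly convex.

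## 1 Introduction

A forecaster often serves users whose needs it does not know. The Bayesian solution is to fix a prior, publish the posterior predictive distribution, and let each user act on it. This paper determines how well that can work when the data follow no statistical model.

Let $\mathcal Z$ be a standard Borel data space, and let $P_0$ be an atomless distribution on it, supplied by a base model. Up to isomorphism, $\mathcal Z=[0,1]$ and $P_0$ is uniform. A *score* is a measurable map $s:\mathcal Z\to[0,1]$ that is uniformly distributed under $P_0$, such as the base model's rank of a nonconformity measure. Round $t$ of conformal prediction (CP) proceeds as follows.

1. The algorithm publishes a distribution $P_t$ on $\mathcal Z$, called its *belief*.
2. A user with score $s$ and level $\alpha\in(0,1)$ computes the $\alpha$-quantile $r_t$ of $s$ under $P_t$, and uses the confidence set $\{z:s(z)\le r_t\}$.
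3. Nature reveals $z_t\in\mathcal Z$.

With the quantile loss $l_\alpha(r,y)=(\mathbf 1[r\ge y]-\alpha)(r-y)$, the worst-case regret is

$$
\mathrm{Reg}_T=\sup_{z_{1:T},\,s,\,\alpha}\Big[\sum_{t=1}^Tl_\alpha(r_t,s(z_t))-\min_{r\in[0,1]}\sum_{t=1}^Tl_\alpha(r,s(z_t))\Big].
$$

### 1.1 Background

Let $\bar P_{t-1}$ be the empirical distribution of the past data. Zhang, Lu and Yang (2024) proposed the belief

$$
P_t=\lambda_tP_0+(1-\lambda_t)\bar P_{t-1},\qquad \lambda_t=t^{-1/2}.\tag{1}
$$

Their Theorem 2, applied to each score separately, gives the optimal rate $\mathrm{Reg}_T=O(\sqrt T)$.

Eq. (1) is the posterior mean of a Dirichlet process with concentration $\sqrt t+1$. However, no single prior produces all these beliefs. Exchangeability requires that "a new point, then a repeat" and "a repeat, then a new point" be equally likely. For a rule of the form (1), this forces the concentration to be constant.

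**Definition.** A *rule* assigns, measurably, a belief $P(\cdot\mid N)$ to each finite multiset $N$ of observations. It is *Bayesian* if, starting from any $N$, the sequence obtained by repeatedly sampling from the rule is exchangeable.

By de Finetti's theorem, each $N$ then has a posterior $\Pi_N$ over distributions $\theta$, with $P(\cdot\mid N)=\int\theta\,d\Pi_N$, and these posteriors obey Bayes' rule. We require this at every history because regret is measured at every history. The question is:

> *What is the smallest regret that a Bayesian rule can guarantee?*

### 1.2 Our Result

Throughout, let

$$
\gamma=\frac{\sqrt5-1}{2},\qquad \sigma=\gamma^2=1-\gamma .
$$

We show that the optimal exponent is $\gamma$.

- One prior guarantees $\mathrm{Reg}_T=O(T^\gamma\log T)$ for all $T$ (Theorem 2). Its predictions are deterministic, with no learning rate or restart.
- Every Bayesian rule has $\limsup_T\log\mathrm{Reg}_T/\log T\ge\gamma$ (Theorem 3). No symmetry or regularity of the prior is assumed.
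- The same prior has a dataset-conditional coverage guarantee on iid data (Theorem 4), and its regret bound extends to convex losses (Theorem 5).

### 1.3 Related Work

**Online CP.** The adversarial formulation is due to Gibbs and Candès (2021). The closest work to ours is Zhang, Lu and Yang (2024), from which we take the problem and the observation that prior mass regularizes all quantile losses at once. Nested predictions were studied further by Ding, Gibbs and Tibshirani (2025), Ochoa Rivera and Tewari (2026), and Liu, Dobriban and Orabona (2026). These methods use online optimization and impose no exchangeability constraint.

**Adversarial Bayes.** U-calibration (Kleinberg et al., 2023) also serves unknown downstream losses. Dewasurendra (2026) obtains optimal expected regret for finitely many outcomes by publishing a random Bayesian bootstrap draw, whereas we publish the predictive distribution itself. Under misspecification, Bayes can fail for losses other than log loss (Grünwald and Langford, 2007), and a standard remedy is to temper the likelihood (Grünwald, 2012). Ryabko (2016) and Santhanam, Sarwate and Woo (2014) prove limitations of Bayesian predictors under log loss. To our knowledge, no fixed prior was known to have sublinear regret in our setting, and no lower bound beyond $\sqrt T$ was known for all priors.

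**Bayesian nonparametrics.** Diaconis and Freedman (1990) proved posterior concentration on every data sequence for finite alphabets. Fortini, Ladelli and Regazzini (2000) characterized exchangeable predictive rules. Our prior reweights a stable Poisson–Kingman law (Pitman, 2003). Its analysis uses an exponential tilt related to the latent variable of James, Lijoi and Prünster (2009).

### 1.4 Notation

A multiset $N$ is identified with its counting measure, and $N_t$ consists of the first $t$ observations. For measures, $\|\cdot\|$ is the total variation norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $q$ and, in the lower bound, on the rule and the fixed exponents.

## 2 The Need for a New Prior

The two standard nonparametric priors have linear regret, already for the identity score.

- *Dirichlet process with concentration $a$.* Take $\alpha=1/2$ and the data $0,1,0,1,\dots$. The median is $1/2$ before each $0$, and $\max\{0,\frac12-\frac1{2a}\}$ before each $1$. Every pair of rounds adds $\min\{1,1/a\}/4$ to the regret.
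- *Pitman–Yor process with discount $d>0$.* Alternate the point $1$ with distinct points tending to $0$. The belief converges weakly to $\frac{1-d}2\delta_0+\frac d2P_0+\frac12\delta_1$. At level $\alpha=\frac12-\frac d4$ the threshold tends to $1/2$, and the regret per round tends to $d/8$.

The first prior regularizes too little, and the second too much. An informal calculation locates the best compromise.

Call $t$ times the predictive mass of unseen points the *pseudo-count*. Regret $T^\beta$ needs a pseudo-count of at least $T^{1-\beta}$ around time $T$. After $k$ distinct observations, the pseudo-count can be at most $k^\beta$. Exchangeability prevents it from growing under further repeats, until the permitted error $T^\beta$ reaches $k$. Hence $T^{1-\beta}\lesssim (T^\beta)^\beta$, which means $\beta\ge\gamma$. Theorem 3 makes this conclusion rigorous.

## 3 Algorithm and Analysis

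Let $\mathsf S$ be the law of a Poisson process $X=\{X_i\}$ on $(0,\infty)$ with intensity $x^{-1-\sigma}dx$. Write $|X|=\sum_iX_i$ and

$$
\Phi_c(X)=\prod_i(1+cX_i^\gamma)^\gamma .
$$

> **Algorithm 1: Online CP with a fixed prior.**
>
> 1. Condition $\mathsf S$ on $|X|=1$, reweight it by $\int_0^\infty e^{-c}\Phi_c(X)\,dc$, and normalize.
> 2. Let the prior be the law of $\theta=\sum_iX_i\delta_{Z_i}$, where the $Z_i$ are iid from $P_0$ and independent of $X$.
> 3. In each round, publish the posterior mean of $\theta$.

Suppose that $N$ has distinct points $z_1,\dots,z_k$ with multiplicities $n_1,\dots,n_k$. By the Mecke formula (see Pitman, 2003), the posterior law of $c$, the masses $x_j$ of the observed points, and the remaining masses $X$ is proportional to

$$
e^{-c}dc\;\Phi_c(X)\,\mathsf S(dX)\prod_{j=1}^kx_j^{n_j-1}(c+x_j^{-\gamma})^\gamma dx_j,\quad\text{conditioned on }\sum_jx_j+|X|=1.\tag{2}
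$$

The belief gives $z_j$ the posterior mean of $x_j$, and spreads the remaining mass according to $P_0$. This defines a Bayesian rule at every history.

### 3.1 Analysis: Adversarial Setting

The key fact is that this posterior behaves like a regularized empirical distribution on every data sequence.

**Theorem 1.** *There is a constant $t_0$ such that every multiset $N$ of size $t\ge t_0$ has a number $U_N=t+O(t^\gamma)$ and a signed measure $e_N$ with the following properties.*

1. *$N+e_N\gtrsim t^\sigma P_0$ as measures, and $\|e_N\|\lesssim t^\gamma$.*
2. *The belief of Algorithm 1 satisfies $\|U_NP(\cdot\mid N)-N-e_N\|\lesssim1$.*
3. *Along every sequence, $\sum_{t_0\le t<T}\|e_{N_{t+1}}-e_{N_t}\|\lesssim T^\gamma\log T$.*

Each user is thus running an approximate Follow the Regularized Leader algorithm, with a regularizer that depends on the data. Part 3 prevents the adversary from profiting by moving that regularizer back and forth.

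**Theorem 2.** *Algorithm 1 guarantees $\mathrm{Reg}_T=O(T^\gamma\log T)$ for all $T\ge2$.*

No other prior improves the exponent.

**Theorem 3.** *If a Bayesian rule guarantees $\mathrm{Reg}_T=O(T^\beta)$, then $\beta\ge\gamma$.*

**The role of the score.** Theorem 2 covers the scalar setting of Zhang, Lu and Yang by taking $s(z)=z$. Theorem 3 uses the freedom to choose $s$.

That freedom is unnecessary for *species sampling priors*, whose atoms are iid from $P_0$ and independent of their masses. For these priors, replacing the distinct observations by distinct points within $\varepsilon$ of their scores moves every threshold by at most $\varepsilon$. So $\gamma$ is their optimal exponent even for the identity score alone.

### 3.2 Analysis: IID Setting

**Theorem 4.** *Fix a score $s$. Suppose that the data are iid and that $s(z_1)$ has a continuous distribution function $F$. For each $t\ge2$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\alpha$,*

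$$
|F(r_t)-\alpha|\le\sqrt{\frac{\log(2/\delta)}{2(t-1)}}+O(t^{-\sigma}).
$$

### 3.3 Extension: Convex Losses

**Theorem 5.** *Let $\mathcal A$ be a compact convex subset of a normed space. Let $\ell:\mathcal A\times\mathcal Z\to[0,1]$ be measurable, and convex and $1$-Lipschitz in its first argument. Suppose that $a\mapsto\int\ell(a,z)P_0(dz)$ is $\mu$-strongly convex. A user who minimizes expected loss under the beliefs of Algorithm 1 has regret*

$$
O\big(T^\gamma(\log T+\mu^{-1})\big)
$$

*against the best fixed action, on every sequence.*

For example, this covers bounded linear quantile regression, provided that $P_0$ has a nonsingular feature second-moment matrix and a conditional label density bounded below on the range of predictions. The prior does not depend on the features that the user selects.

## 4 Conclusion

A fixed prior can protect every user against arbitrary data, and the best possible regret exponent is $(\sqrt5-1)/2$. The faster rate of Eq. (1) requires changing the prior over time.

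Several questions remain. Our bounds determine the exponent but not the subpolynomial factors. Theorem 3 leaves open whether a prior tailored to one known score can reach $\sqrt T$. We also have not analyzed the cost of computing the integrals in Eq. (2).

# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 1

We first check that the prior is proper. Only points in $(0,1]$ matter when $|X|=1$. On that interval, reweighting by $\Phi_c$ adds an independent Poisson process of total intensity

$$
I_c=\int_0^1\big[(c+x^{-\gamma})^\gamma-x^{-\sigma}\big]\frac{dx}x\lesssim1+c^\gamma\log(2+c),
$$

and multiplies the measure by $e^{I_c}$. Adding an independent nonnegative variable does not increase the maximum density of $|X|$ on $[0,1]$. Hence $\mathbb E_{\mathsf S}[\Phi_c\mid |X|=1]\lesssim e^{I_c}$, which is integrable against $e^{-c}$.

From now on $t$ is large. We use $\sqrt t\le t^\gamma\le t^{2/3}$ freely.

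**Step 1: Removing the constraint.** Fix $U\in[t/3,3t]$. Multiply the measure in Eq. (2) by $\exp(-U(\sum_jx_j+|X|))$, drop the conditioning, and normalize. Call the resulting law $\mathbb P$. Change variables to

$$
K=U^\gamma,\quad b=c/K,\quad y_j=Ux_j,\quad Y=U|X|,\quad \varphi(y)=(b+y^{-\gamma})^\gamma .
$$

Given $b$, the variables $y_1,\dots,y_k,Y$ are independent. The density of $y_j$ is proportional to $y^{n_j-1}e^{-y}\varphi(y)$. The variable $Y$ is the sum of a Poisson process with intensity $K^\gamma e^{-y}\varphi(y)\,dy/y$. The density of $b$ is proportional to $e^{-V}$, where

$$
V(b)=Kb-K^\gamma\Lambda(b)-\sum_j\log J_{n_j}(b),
$$

$$
\Lambda(b)=\int_0^\infty e^{-y}(\varphi(y)-y^{-\sigma})\frac{dy}y,\qquad J_n(b)=\mathbb E\,\varphi(\Gamma_n),\quad\Gamma_n\sim\mathrm{Gamma}(n,1).
$$

The true posterior $\mathbb P^*$ is $\mathbb P$ conditioned on $\sum_jy_j+Y=U$.

**Step 2: Estimates for one observed point.** Primes denote derivatives in $b$. Put

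$$
A=\frac1{b+y^{-\gamma}},\qquad w_n=\frac1{b+n^{-\gamma}},\qquad\psi(y)=-\frac{\partial\log\varphi}{\partial\log y}=\sigma y^{-\gamma}A=\sigma(1-bA).
$$

Let $\mathbb E_n$ denote expectation over $y_j$ given $b$, when $n_j=n$. The ratio $A/w_n$ lies between $1$ and $(y/n)^\gamma$. Uniformly in $n$, the variable $\Gamma_n/n$ has bounded moments of orders in $[-\gamma,2]$, and lies in $[1/2,2]$ with probability bounded below. Therefore, for $q=1,2$,

$$
J_n\asymp w_n^{-\gamma},\qquad\mathbb E_nA^q\asymp w_n^q,\qquad\mathbb E_n[y^{-\gamma}A^q]\lesssim n^{-\gamma}w_n^q .
$$

Define $h_n=(\log J_n)'=\gamma\mathbb E_nA$ and $d_n=\mathbb E_n\psi=\sigma-\gamma bh_n$. Integration by parts gives $\mathbb E_ny=nJ_{n+1}/J_n=n-d_n$. Differentiation gives

$$
h_n'=-\gamma\mathbb E_nA^2+\gamma^2\mathrm{Var}_nA,\qquad d_n'=-\sigma\mathbb E_n[y^{-\gamma}A^2]+\gamma\,\mathrm{Cov}_n(\psi,A),
$$

where the covariance is nonpositive. Consequently,

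$$
h_n\asymp w_n,\qquad-h_n'\asymp w_n^2,\qquad d_n\lesssim n^{-\gamma}w_n,\qquad0\le-d_n'\lesssim n^{-\gamma}w_n^2\le w_n.\tag{3}
$$

Set $d_0=0$, $v_0=w_1$, and $v_n=n^{-1-\gamma}(1+b)w_n^2$ for $n\ge1$. Then

$$
|d_{n+1}-d_n|\lesssim v_n,\qquad\sum_{i=0}^{n-1}v_i\lesssim w_n.\tag{4}
$$

The first bound follows from Eq. (3) and $h_{n+1}-h_n=-d_n'/(n-d_n)$. For the second, use $w_i\asymp1/b$ if $b\ge1$. If $b<1$, telescope the inequality $w_{i+1}-w_i\gtrsim i^{-1-\gamma}w_i^2$.

**Step 3: The law of $b$.** Put $H(b)=\sum_jw_{n_j}(b)$ and $B=1+k/K$. Differentiating under the integral gives $0\le\Lambda'\lesssim1$ and $-\Lambda''\gtrsim(1+b)^{\gamma-2}$. Thus

$$
V''\gtrsim\sum_jw_{n_j}^2+K^\gamma w_1^2\ge\frac{k+K^\gamma}{(1+b)^2}.\tag{5}
$$

Since $V'\ge K/2$ for $b\ge Ck/K$, we have $\|1+b\|_q\lesssim B$.

For the lower tail, fix any $K_0\in[K,10K]$. Choose $C_1$ such that $\sum_jh_{n_j}\ge2H/C_1$, and let

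$$
b_*=\min\{b\ge0:H(b)\le C_1K_0\}.
$$

On $[0,b_*)$ we have $V'\le-K$, so $\mathbb P(b<b_*/2)\le e^{-Kb_*/2}$. It follows that $\zeta=2+CKb_*\mathbf 1[b<b_*/2]$ has bounded moments.

Both $w_n$ and $(1+b)w_n$ are nonincreasing in $b$, and both are at most $n^\gamma=(1+b_*n^\gamma)w_n(b_*)$. Since $n^\gamma\lesssim K$ for $n\le t$,

$$
w_n(b)\le\zeta w_n(b_*),\qquad v_n(b)\le\zeta^2v_n(b_*),\qquad\|H\|_q\lesssim K.\tag{6}
$$

Two functions of $b$ will describe the belief. For $f\in[-1,1]^k$, let $D_f=\sum_jf_jd_{n_j}$. Also let $m=\mathbb E[Y\mid b]=K^\gamma J_1\asymp K^\gamma(1+b)^\gamma$. Then $\|m\|_q\lesssim(K+k)^\gamma\lesssim K$. Eqs. (3) and (5) give

$$
|D_f|\lesssim H,\qquad|D_f'|\lesssim\min\{V'',H\},\qquad\frac{(m')^2}{V''}\lesssim\frac{K^{2\gamma}(1+b)^{2\gamma}}{k+K^\gamma}.\tag{7}
$$

Both $(D_f')^2/V''$ and $(m')^2/V''$ therefore have $L^2$ norm $O(K)$. By Lemma 6 in Section A.5,

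$$
\|D_f-\mathbb ED_f\|_4+\|m-\mathbb Em\|_4\lesssim\sqrt K.\tag{8}
$$

**Step 4: Part 1.** Define

$$
e(N,U)=(\mathbb Em)P_0-\sum_j(\mathbb Ed_{n_j})\delta_{z_j}.
$$

The measure $N+e(N,U)$ has atoms $\mathbb Ey_j\ge0$ and diffuse part $(\mathbb EY)P_0\gtrsim K^\gamma P_0\asymp t^\sigma P_0$. Also, $\|e(N,U)\|\lesssim K$.

Next we bound the dependence on $U$. For a fixed function $F$ of $b$, we have $\partial_K\mathbb EF=-\mathrm{Cov}(F,\partial_KV)$, and $|(\partial_KV)'|\le1$. Lemma 6 and Eq. (7) give $|\partial_K\mathbb ED_f|\lesssim1$ and

$$
|\partial_K\mathbb Em|\lesssim\frac{\mathbb Em}K+\frac{K^\gamma B^{1+\gamma}}{k+K^\gamma}\lesssim1.
$$

Here the last fraction is $O(1)$ if $k\le K$, and $O(k^\gamma/K)=O(1)$ otherwise. Hence

$$
\|\partial_Ue(N,U)\|\lesssim t^{\gamma-1}.\tag{9}
$$

The equation $U=t+e(N,U)(\mathcal Z)$ thus has a unique solution $U_N=t+O(t^\gamma)$ in $[t/3,3t]$. Setting $e_N=e(N,U_N)$ proves Part 1.

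**Step 5: Part 3.** Keep $U=U_{N_t}$ fixed, and add an observation whose previous multiplicity is $n\ge0$. The law of $b$ is reweighted by $\lambda=n-d_n$ if $n\ge1$, and by $\lambda=J_1$ if $n=0$. In both cases $0\le\lambda'/\lambda\lesssim v_n$. Write $\mathbb E^+$ for the new expectation.

Let $g_t$ be the norm of the change in the atomic part of $e$. By Lemma 6,

$$
|\mathbb E^+D_f-\mathbb ED_f|=\frac{|\mathrm{Cov}(D_f,\lambda)|}{\mathbb E\lambda}\lesssim\mathbb E^+[\lambda'/\lambda].
$$

Together with Eqs. (4) and (6), this gives $g_t\lesssim v_n(b_*(N_{t+1}))$.

On a block $\tau\le t<2\tau$, use the common value $K_0=(7\tau)^\gamma$. Then $0\le K_0b_*\lesssim\tau$, because $H(b)\le k/b$. Split the rounds into $O(\log\tau)$ groups according to whether $K_0b_*$ lies in $[0,1]$, $(1,2]$, $(2,4]$, and so on.

Let $\bar b$ be the upper endpoint for $b_*$ in one group. Within that group $v_n(b_*)\lesssim v_n(\bar b)$, where for the first group we use $n^\gamma\le K_0$. By Eq. (4), the group contributes at most a constant times $H(\bar b)$, evaluated after its last round. This is $O(K_0)$ by the definition of $b_*$. Summing over groups and dyadic blocks gives

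$$
\sum_{t<T}g_t\lesssim T^\gamma\log T.
$$

The diffuse mass changes by $\Delta_t=\mathbb E^+m-\mathbb Em$. This is nonnegative, since $m$ and $\lambda$ both increase with $b$.

Now update $U$. Its defining equation and Eq. (9) show that it moves by $O(1+g_t+\Delta_t)$. This changes $e$ by $O(t^{\gamma-1}(1+g_t+\Delta_t))$. Over the whole round, the diffuse mass therefore increases by at least $\Delta_t/2-Ct^{\gamma-1}(1+g_t)$. As that mass is always $O(T^\gamma)$, we obtain $\sum_{t<T}\Delta_t\lesssim T^\gamma\log T$. Part 3 follows.

**Step 6: Part 2.** Fix $U=U_N$ and $f\in[-1,1]^k$. The measures $UP(\cdot\mid N)$ and $N+e_N$ both have mass $U$, and their diffuse parts are multiples of $P_0$. It thus suffices to prove

$$
\mathbb E^*\sum_jf_jy_j=\sum_jf_jn_j-\mathbb ED_f+O(1).\tag{10}
$$

Put $S=\sum_jy_j$, $\pi=y/S$, $\omega=(b,Y,\pi)$ and $S_0=U-Y$. Let $\Psi_f(x)=\sum_jf_j\psi(x\pi_j)$ for $x>0$, and $\Psi_f(x)=0$ otherwise. Write $\Psi$ when all $f_j=1$, and set

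$$
\xi=t-\Psi(S_0)-S_0.
$$

*Moments.* Given $b$, the terms of $\Psi_f(S)$ are independent and bounded, with total absolute mean $O(H)$. Each cumulant of $Y$ is $O(m)$. Each $y_j$ lies stochastically between $\mathrm{Gamma}(n_j-\sigma,1)$ and $\mathrm{Gamma}(n_j,1)$. Rosenthal's inequality, with Eqs. (6) and (8), yields

$$
\|Y\|_q+\|\Psi(S)\|_q+\Big\|\sum_jf_j(y_j-n_j)\Big\|_q\lesssim K,\tag{11}
$$

$$
\|Y-\mathbb EY\|_4+\|\Psi_f(S)-\mathbb ED_f\|_4\lesssim\sqrt K.\tag{12}
$$

In particular, $S$ and $S_0$ lie in $[t/2,2t]$ outside an event whose probability is smaller than any power of $1/t$.

The first two derivatives of $\psi$ in $\log y$ are $O(\psi)$, and $|\Psi_f|\le t$ always. Moreover, $t-\Psi(S)-S_0$ has mean zero by the choice of $U$. Hence

$$
\|\Psi_f(S_0)-\Psi_f(S)\|_q\lesssim K^2/t\lesssim\sqrt K,\qquad\|\xi\|_4\lesssim\sqrt K.\tag{13}
$$

The event $\mathcal G=\{Y+\Psi(S_0)\le t^{3/4},\ |\xi|\le\sqrt t\}$ therefore has $\mathbb P(\mathcal G^c)\lesssim K^2/t^2$.

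*The effect of conditioning.* Let $p(x\mid\omega)\propto x^{t-1}e^{-x}\prod_j\varphi(x\pi_j)$ be the conditional density of $S$. Under $\mathbb P^*$, the law of $\omega$ is reweighted by $W=\sqrt{2\pi U}\,p(S_0\mid\omega)$, where $\pi$ under the root is the usual constant.

When $S_0>0$, the conditional density of $u=\log(S/S_0)$ is proportional to

$$
\exp\big(\xi u-S_0(e^u-1-u)+\rho(u)\big),\qquad\rho(u)=\int_0^u[\Psi(S_0)-\Psi(S_0e^v)]\,dv.\tag{14}
$$

Its integral is $1/(S_0\,p(S_0\mid\omega))$. We have $\rho\ge0$ everywhere, and $\rho(u)\lesssim\Psi(S_0)u^2$ for $|u|\le1$.

On $\mathcal G$, the exponent in Eq. (14) has slope at least $t/5$ for $u\le-1$, and at most $-t$ for $u\ge1$. This uses $\Psi\le\sigma t$. So the range $|u|>1$ is exponentially negligible. For $|u|\le1$, put $x=u\sqrt{S_0}$. The exponent is at most $C-x^2/C$, and it equals

$$
-\frac{x^2}2+\frac{\xi x-x^3/6}{\sqrt{S_0}}+O\Big(\frac{x^4+\Psi(S_0)x^2}t\Big).
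$$

Expand the exponential and note that the middle term is odd. With $\Theta=1+Y+\Psi(S_0)+\xi^2$, this gives, on $\mathcal G$,

$$
|W-1|\lesssim\frac\Theta t,\qquad|\mathbb E[u\mid\omega]|\lesssim\frac{1+|\xi|}t+\frac\Theta{t^{3/2}},\qquad\mathbb E[u^2e^{|u|}\mid\omega]\lesssim\frac1t.\tag{15}
$$

We also have $W\lesssim1$ everywhere. Indeed, $\partial_x\log p=(t-1-\Psi(x))/x-1$, so the maximum of $p(\cdot\mid\omega)$ lies in $[t/2,t]$. With that point in place of $S_0$, the integral of (14) over the half-line $\xi u\ge0$ is already $\gtrsim t^{-1/2}$.

It follows that $\|W-1\|_2\lesssim K/t$. By Cauchy–Schwarz, any function $F(\omega)$ with variance $O(K)$ satisfies

$$
|\mathbb E^*F-\mathbb EF|\lesssim K^{3/2}/t\lesssim1.
$$

This applies to $Y$ and $\Psi_f(S_0)$.

Next we show $\mathbb E\Psi_f(S_0)=\mathbb ED_f+O(1)$. On $\mathcal G$, expand $\Psi_f(S_0e^u)$ to first order in $u$. By Eq. (15), this event contributes $O(K^{3/2}/t+K^2/t^{3/2})$ to $\mathbb E[\Psi_f(S)-\Psi_f(S_0)]$. By Eq. (13), its complement contributes $O(\sqrt K\cdot K/t)$. We conclude that

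$$
\mathbb E^*\Psi_f(S_0)=\mathbb ED_f+O(1),\qquad\mathbb E^*\xi=O(1).\tag{16}
$$

*Integration by parts.* Given $(b,Y)$, the $\mathbb P^*$-density of the vector $\pi$ is proportional to $\prod_j\pi_j^{n_j}\varphi(S_0\pi_j)$, relative to the measure $d\pi/\prod_j\pi_j$ on the simplex. That measure is invariant under $\pi_j\mapsto\pi_je^{\varepsilon f_j}/\sum_i\pi_ie^{\varepsilon f_i}$. Differentiating at $\varepsilon=0$ gives

$$
\mathbb E^*\sum_j(n_j-\psi(S_0\pi_j))(f_j-\langle f,\pi\rangle)=0.
$$

Equivalently,

$$
\mathbb E^*\sum_jf_jy_j=\sum_jf_jn_j-\mathbb E^*\Psi_f(S_0)-\mathbb E^*[\langle f,\pi\rangle\xi].
$$

By Eq. (11), $\langle f,\pi\rangle$ is within $O(K/t)$ of the constant $\sum_jf_jn_j/t$ in $L^2$. Since $W\lesssim1$, Eqs. (13) and (16) bound the last term by $O(1+K^{3/2}/t)=O(1)$. This proves Eq. (10). ∎

### A.2 Proof of Theorems 2 and 5

Theorem 2 is the case $\ell(r,z)=l_\alpha(r,s(z))$ of Theorem 5. The expected loss under $P_0$ has second derivative $1$, so $\mu=1$.

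For Theorem 5, write $e_t=e_{N_t}$ and $F_t(a)=\int\ell(a,\cdot)\,d(N_t+e_t)$. Let $\tilde a_t$ minimize $F_t$, and let $a_t$ be the user's action after $t$ observations. As in the be-the-leader argument of Kalai and Vempala (2005),

$$
\min F_{t+1}-\min F_t\ge F_{t+1}(\tilde a_{t+1})-F_t(\tilde a_{t+1})\ge\ell(\tilde a_{t+1},z_{t+1})-\|e_{t+1}-e_t\|.
$$

Summing and applying Theorem 1 gives

$$
\sum_{t=t_0}^{T-1}\ell(\tilde a_{t+1},z_{t+1})\le\min_a\sum_{t=1}^T\ell(a,z_t)+O(T^\gamma\log T).
$$

By Part 1, $F_{t+1}$ is strongly convex with coefficient $\gtrsim\mu t^\sigma$. By Part 2, $a_t$ minimizes a function whose difference from $F_{t+1}$ has Lipschitz constant $O(1+\|e_{t+1}-e_t\|)$. Therefore

$$
\|a_t-\tilde a_{t+1}\|\lesssim\frac{1+\|e_{t+1}-e_t\|}{\mu t^\sigma}.
$$

By Part 3 on dyadic blocks, these distances sum to $O(T^{1-\sigma}/\mu)=O(T^\gamma/\mu)$. The first $t_0$ rounds cost $O(1)$. ∎

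### A.3 Proof of Theorem 3

Suppose that a Bayesian rule has regret $O(T^\beta)$ with $\beta<\gamma$. Enlarging $\beta$, we may assume $\beta>1/2$. We use three facts throughout.

- Changing a score on a countable set gives another score.
- Reordering past observations does not change later beliefs.
- For $y\in\{0,1\}$ and $\alpha=1-c$, we have $l_\alpha(r,y)-l_\alpha(0,y)=r(c-y)$.

If a block of $n$ points has binary scores with mean $q$, and is presented in uniformly random order, then

$$
\mathbb E\sum_ir_i(c-y_i)\ge(c-q)\sum_i\mathbb Er_i-\sqrt n.\tag{17}
$$

Indeed, the mean of the last $j$ scores differs from $q$ by at most $1/(2\sqrt j)$ in expectation.

Fix two points $o_1,o_2$, called *anchors*. A multiset of size $t$ is *anchored* if it contains each anchor at least $t/4$ times. Write $\theta_i=\theta(\{o_i\})$.

**Step 1: The posterior keeps mass on the anchors.** Let $N$ be anchored and of large size $t$. Put $J=\lfloor t/8\rfloor$ and $\kappa=1/100$. We claim that

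$$
\Pi_N(\theta_1\theta_2<\kappa^2/2)\le2^{-J}.\tag{18}
$$

Let $N^{(i)}$ be $N$ with $i$ copies of each anchor removed, and let $p_i=\int\theta_1\theta_2\,d\Pi_{N^{(i)}}$. Bayes' rule and Cauchy–Schwarz give $p_i\ge p_{i+1}$.

Suppose that $p_J<\kappa^2$. Present $N^{(2J)}$ followed by $J$ pairs $(o_1,o_2)$, and let $D$ be the set of points in this sequence. In each pair, some observation has predictive probability below $\kappa$. For one anchor $o$, this happens in at least $J/2$ rounds.

Only $O(t^\beta)$ rounds give mass more than $\kappa$ to $D^c$. To see this, take the scores $z$ and $1-z$, both reset to $0$ on $D$, at level $1-\kappa/2$. In each such round, one of the two thresholds is at least $1/2$ and loses at least $\kappa/4$. The comparator $0$ loses nothing.

Now use level $1-2\kappa$ and a score equal to $\mathbf 1[z=o]$ on $D$. In at least $J/2-O(t^\beta)$ rounds, the threshold is $0$ and the observed score is $1$. The regret against the comparator $1$ is at least

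$$
0.98\,(J/2-O(t^\beta))-0.02\,t=\Omega(t),
$$

a contradiction.

Thus $p_1,\dots,p_J\ge\kappa^2$. Since $d\Pi_N=(\theta_1\theta_2)^Jd\Pi_{N^{(J)}}/(p_1\cdots p_J)$, Eq. (18) follows.

**Step 2: The belief tracks the data.** We claim that every anchored $N$ of size $t$ satisfies

$$
\|tP(\cdot\mid N)-N\|\lesssim t^\beta.\tag{19}
$$

Split $[0,1]$ into its two halves, reassigning the anchors so that each half contains one. It suffices to bound $P(B\mid N)-N(B)/t$ from above for $B$ inside one half. Write this difference as $100\delta$, and assume $\delta\ge t^{\beta-1}$.

The posterior probability of $\theta(B)\ge N(B)/t+50\delta$ is at least $50\delta$. Since $B$ omits an anchor, Eq. (18) and pigeonholing give a number $p\ge N(B)/t+50\delta$ with

$$
\Pi_N\big(p\le\theta(B)\le\min\{p+\delta,\,1-\kappa^2/2\}\big)\ge\delta^2.
$$

Sample two further blocks from the rule, of lengths $t$ and $\tau=\lfloor c_0t\rfloor$, where $c_0$ is a small constant. Let $E$ be the event that:

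- the frequency of $B$ in the first block lies in $[p-\delta,p+2\delta]$, and
- the second block has exactly $\lfloor\tau(p-10\delta)\rfloor$ points in $B$.

Given $\theta$, both counts are binomial. Chebyshev's inequality and the standard lower bound on the probability of a type give

$$
\Pr(E)\ge\frac{\delta^2}{2(\tau+1)}\exp(-C\tau\delta^2/p),
$$

where $C$ is absolute.

Whenever the belief gives $B$ mass at most $p-3\delta$, the posterior probability of $\theta(B)\le p-2\delta$ is at least $\delta$. Consider the event that the first block has frequency at least $p-\delta$, and that such a belief occurs during the second block. By Chernoff's bound, its probability is at most $\tau\delta^{-1}\exp(-t\delta^2/(2p))$.

For small $c_0$ and large $t$, this is at most $\Pr(E)/2$, because $t\delta^2\ge t^{2\beta-1}$. Given $E$, all beliefs in the second block therefore give $B$ mass more than $c:=p-3\delta$, with probability at least $1/2$.

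Choose whichever of the scores $z$ and $1-z$ is at least $1/2$ on the relevant half, and reset it to $\mathbf 1_B$ on all points of the sequence. At level $1-c$, each belief just described has threshold at least $1/2$.

Given $E$, the first block and the multiset of the second block, the second block is in uniformly random order. By Eq. (17), some realization has excess loss at least $7\delta\tau/4-\sqrt\tau$ in that block, relative to the comparator $0$.

The preceding $2t$ points have $B$-frequency below $c$. By Eq. (17), they can be reordered to contribute at least $-\sqrt{2t}$. The regret assumption now gives $\delta\lesssim t^{\beta-1}$, which proves Eq. (19).

**Step 3: The adversary.** Fix a small $\eta>0$ and a large $T$. Take an even integer $M\asymp T^{\beta+\eta}$, and set

$$
L=C_2M,\qquad n=\lfloor M/\log^2T\rfloor,\qquad k=\lfloor T^{\beta+2\eta}\rfloor,\qquad m=T^{1-\beta-3\eta}.
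$$

The constant $C_2$, the matrix $G\in\{\pm1\}^{M\times L}$, and its matrix of row differences $G'$ come from Lemma 7. Fix a set $O$ of $2L$ further points $z_i^\pm$, called *probes*.

We use $M$ scores, all at level $1/2$. The score $s_l$ is defined as follows.

- It equals $(1\pm G_{li})/2$ at $z_i^\pm$, and it equals $0$ at $o_1$ and $1$ at $o_2$.
- It equals $0$ at all other observed points, and at all other atoms of the beliefs along the sequence.
- Elsewhere, $s_{2j-1}(z)=s_{2j}(z)=z+2j/M\pmod1$.

Only countably many points are reset. The law of $s_l$ under the current belief does not depend on future resets, since any additional point has zero current mass. The adversary can therefore compute the vector $a\in\mathbb R^M$ of current medians minus $1/2$.

Let $N^\circ$ contain each probe once and each anchor $k$ times. After $N^\circ$, the adversary presents $T$ pairs $(o_1,o_2)$. It then repeats the following, where $N$ is the current multiset, $t$ is its size, and $Q=tP(\cdot\mid N)$.

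- **New round.** If $Q$ gives mass at least $m$ to unseen points, draw from the belief conditioned on being unseen.
- **Probe round.** Otherwise, choose the first column $i$ such that
  1. $|\langle a,G_{\cdot i}\rangle|\ge\|a\|_2/2$,
  2. $i$ was not used in the last $n$ probe rounds, and
  3. $|Q(z_i^\pm)-N(z_i^\pm)|\le C_3T^\beta/L$ for both signs.

  Present $z_i^-$ if $\langle a,G_{\cdot i}\rangle\ge0$, and $z_i^+$ otherwise.

The adversary stops after $k$ new rounds or $T$ probe rounds, whichever comes first. Every multiset from $N^\circ$ onward is anchored and has size at most $4T$.

An admissible column always exists. At least $L/8$ columns satisfy condition 1. Condition 2 excludes $o(L)$ columns. For large $C_3$, Eq. (19) shows that condition 3 excludes at most $L/20$.

**Step 4: The adversary always completes $k$ new rounds.** In a probe round, the excess loss against the comparator $1/2$, averaged over the $M$ scores, is at least $\|a\|_2/(4M)$.

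Put $\delta=\sqrt n/(15000\,m)$. For small $\eta$, we have $\delta\to0$ and $\delta M\to\infty$. We claim that, of any two probe rounds whose indices differ by $n$, at least one has

$$
\|a\|_2^2>\delta^2M/200.\tag{20}
$$

Consider a probe round where Eq. (20) fails. Let $x_i=Q(z_i^+)-Q(z_i^-)$, and let $\nu_j=Q(|s_{2j}-1/2|\le\delta)$. Only the atomless part of $Q$ contributes to $\nu_j$, and its mass is below $m$. Averaging over the rotations shows that the mean of $\nu_j$ is at most $3\delta m$.

Thus at least $98\%$ of the indices $j$ satisfy both $\nu_j\le300\delta m$ and $|a_{2j-1}|,|a_{2j}|\le\delta$. For these indices, the masses $Q(s_{2j-1}\le1/2)$ and $Q(s_{2j}\le1/2)$ are both within $\nu_j$ of $t/2$. Their difference is $(G'x)_j$, so $|(G'x)_j|\le600\delta m$.

If Eq. (20) fails in both rounds, with vectors $x$ and $\tilde x$, then at least $96\%$ of the indices satisfy

$$
|(G'(\tilde x-x))_j|\le1200\delta m<\sqrt n/12.\tag{21}
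$$

On the other hand, the $n$ intervening probes use distinct columns. By Eq. (19), $\tilde x-x=u+e$, where $u$ has exactly $n$ nonzero entries, each $\pm1$, and $\|e\|_1\lesssim T^\beta=o(n)$.

Let $y$ be the restriction of $u+e$ to the support of $u$ together with the $n$ largest entries of $|e|$. Then $\|y\|_2\ge\sqrt n/2$ and $\|u+e-y\|_2\le\|e\|_1/\sqrt n$. By Lemma 7, at least one eighth of the coordinates of $G'y$ have magnitude at least $\sqrt n/6$. By the operator norm bound, the remainder changes only $O(L\|e\|_1^2/n^2)=o(M)$ coordinates by $\sqrt n/12$ or more. This contradicts Eq. (21) and proves the claim.

Completing $T$ probe rounds would therefore produce an average excess loss of order at least

$$
\frac{T\delta}{\sqrt M}\asymp\frac{T}{m\log T}=\frac{T^{\beta+3\eta}}{\log T}.
$$

The new rounds subtract at most $k/4$. The initial segment is balanced for every score, so by Eq. (17) it can be reordered to subtract only $O(\sqrt T)$. Some score would then have regret much larger than $T^\beta$. Hence the adversary stops after $k$ new rounds, whichever unseen points are drawn.

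**Step 5: Exchangeability makes this impossible.** Each tuple $v=(v_1,\dots,v_k)$ of distinct points outside $N^\circ$ determines the adversary's whole sequence after $N^\circ$. Let $\mathsf M(dv)$ be the probability that sampling from the rule, starting at $N^\circ$, produces that sequence.

Let $w(v)$ be the product, along the sequence, of $N(z)/t$ for each repeated point $z$ and of $1/t$ for each new point. This product is invariant under reordering. We bound $\int d\mathsf M/w$ in two ways.

*In the adversary's order.* By Eq. (19), each anchor has probability $(N(z)/t)(1+O(t^{\beta-1}))$. By condition 3, each probe has probability

$$
\frac{N(z)}t\Big(1+O\Big(\frac{T^\beta}{L\,N(z)}\Big)\Big).
$$

These relative errors are $o(1)$, and their sum is $O(T^\beta\log T)$. Each new round has total probability at least $m/t$. Integrating out $v_k,\dots,v_1$ in turn gives

$$
\int\frac{d\mathsf M}w\ge m^k\exp(-O(T^\beta\log T)).\tag{22}
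$$

*With the new points first.* Partition the tuples $v$ into finitely many sets, on each of which the positions of the new rounds and the sequence of probes are fixed. On each set, exchangeability lets us move $v$ directly after $N^\circ$, followed by the anchor pairs and then the probes. Thus

$$
\mathsf M(dv)=\mathsf M_0(dv)\cdot\Pr(\text{anchor pairs, then the probes of }v\mid N^\circ+v),
$$

where $\mathsf M_0$ is the law of the first $k$ samples, restricted to their all being new. Every multiset in this order is anchored as well, so Eq. (19) applies to each of the three stages.

- In each of the first $k$ steps we have $t\le4k$, so the probability of a new point is at most $Ck^\beta/t$.
- The anchor pairs have probability at most $e^{O(T^\beta)}$ times their factor in $w$.
- Suppose that there are $h\le T$ probes, with $h_z$ copies of $z$. The probability that $h$ consecutive samples lie in $O$ is at most $e^{O(T^\beta\log T)}\prod(N(O)/t)$. By exchangeability, our particular sequence has at most a fraction $\prod_zh_z!/h!$ of this probability. Its probability is therefore at most $e^{O(T^\beta\log T)}\binom{h+2L-1}h=e^{O(L\log T)}$ times its factor in $w$.

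Combining these bounds,

$$
\int\frac{d\mathsf M}w\le(Ck^\beta)^k\exp(O(L\log T)).\tag{23}
$$

Since $L\log T=o(k)$, Eqs. (22) and (23) imply $m\lesssim k^\beta$. In other words,

$$
1-\beta-3\eta\le\beta(\beta+2\eta).
$$

Letting $\eta\to0$ gives $\beta^2+\beta\ge1$, which contradicts $\beta<\gamma$. ∎

### A.4 Proof of Theorem 4

Parts 1 and 2 of Theorem 1 give $\|P_t-\bar P_{t-1}\|\lesssim t^{-\sigma}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$ the empirical distribution function of the scores is uniformly within $\sqrt{\log(2/\delta)/(2(t-1))}$ of $F$. Combine these bounds with $P_t(s<r_t)\le\alpha\le P_t(s\le r_t)$ and the continuity of $F$. ∎

### A.5 Auxiliary Lemmas

The first lemma is a half-line form of the inequalities of Brascamp and Lieb (1976) and Menz and Otto (2013).

**Lemma 6.** *Let $b$ have density $p\propto e^{-V}$ on $[0,\infty)$, where $V''>0$. For continuously differentiable $F,G$ of polynomial growth,*

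$$
|\mathrm{Cov}(F,G)|\le\sup\frac{|F'|}{V''}\;\mathbb E|G'|,\qquad\mathrm{Cov}(F,G)^2\le\mathbb E\frac{(F')^2}{V''}\;\mathbb E\frac{(G')^2}{V''}.
$$

*Moreover, $\|F-\mathbb EF\|_4^2\lesssim\|(F')^2/V''\|_2$.*

*Proof.* Hoeffding's identity states that $\mathrm{Cov}(F,G)=\iint\kappa(x,y)F'(x)G'(y)\,dx\,dy$, where $\kappa(x,y)=\mathrm{Cov}(\mathbf 1[b>x],\mathbf 1[b>y])\ge0$. Also,

$$
\int\kappa(x,y)V''(x)\,dx=\mathrm{Cov}(V',\mathbf 1[b>y])=p(y)-p(0)\Pr(b>y)\le p(y).
$$

This gives the first inequality. Cauchy–Schwarz with weights $V''(y)/V''(x)$ gives the second. For centered $F$, apply the second inequality to $F$ and to $F^2$. With $R=\|(F')^2/V''\|_2$, this yields $\|F\|_4^4\le R^2+4R\|F\|_4^2$, and the last claim follows. ∎

The second lemma uses the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 7.** *There is an integer $C_2$ with the following property. Let $M$ be large and even, let $L=C_2M$, and suppose that $n\log L=o(M)$. Then some $G\in\{\pm1\}^{M\times L}$, with $G'_{j\cdot}=(G_{2j,\cdot}-G_{2j-1,\cdot})/2$, satisfies all of the following.*

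1. *For every $a\in\mathbb R^M$, at least $L/8$ columns have $|\langle a,G_{\cdot i}\rangle|\ge\|a\|_2/2$.*
2. *For every $y\in\mathbb R^L$ with at most $2n$ nonzero entries, at least one eighth of the coordinates of $G'y$ have magnitude at least $\|y\|_2/3$.*
3. *$\|G'\|_{\mathrm{op}}\lesssim\sqrt L$.*

*Proof.* Take iid uniform signs. By the Paley–Zygmund inequality, a Rademacher sum has magnitude at least half its standard deviation with probability at least $3/16$. This applies to $\langle a,G_{\cdot i}\rangle$, and to $(G'y)_j$, whose standard deviation is $\|y\|_2/\sqrt2$.

The corresponding classes of events have VC dimensions $O(M)$ and $O(n\log L)$. The numbers of independent samples are $L$ and $M/2$. By uniform convergence, properties 1 and 2 each hold with probability at least $0.9$ once $C_2$ and $M$ are large. So does property 3, by the standard operator norm bound for a random sign matrix. ∎
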